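# Bilevel Optimization with a Lower-level Contraction in Any Norm: Dimension-free Sample Complexity without Warm-start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bilevel problems whose lower level is the fixed-point equation of a smooth $q$-contraction. For Euclidean contractions, Grazzi, Pontil and Salzo showed that a method without warm-start finds an $\epsilon$-stationary point with $O(\epsilon^{-2})$ samples. We prove that the same method, with different step sizes, needs $O(\kappa^9\epsilon^{-2})$ samples, where $\kappa=(1-q)^{-1}$, for a contraction in an *arbitrary* norm. The constants depend neither on the dimensions nor on the geometry of the norm. The bound therefore holds even when the sample budget is provably too small to approximate the lower-level solution. Under the original Euclidean assumptions, the analysis lowers $\kappa^{16}$ to $\kappa^9$ and removes the uniform bound on the initialization error. We also prove a matching lower bound for zero-respecting methods that restart the lower-level solver, and show that these methods cannot avoid the logarithm in the deterministic rate $O(\kappa^4\epsilon^{-1}\log\epsilon^{-1})$.

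**Keywords:** bilevel optimization; warm-start; normed spaces; implicit differentiation; sample complexity; lower bounds.

## 1. Introduction

We consider the problem
$$
\min_{\lambda\in\Lambda} f(\lambda):=E(w(\lambda),\lambda)\qquad\text{subject to}\qquad w(\lambda)=\Phi(w(\lambda),\lambda),\tag{1}
$$
where $\Lambda\subseteq\mathbb R^m$ is closed and convex, $w\in\mathbb R^d$, $E(w,\lambda)=\mathbb E[\hat E(w,\lambda,\xi)]$ and $\Phi(w,\lambda)=\mathbb E[\hat\Phi(w,\lambda,\zeta)]$. The map $\Phi(\cdot,\lambda)$ is a $q$-contraction. Its fixed-point equation is the lower-level (LL) problem, and the minimization of $f$ is the upper-level (UL) problem. Implicit differentiation gives $\nabla f(\lambda)=\Gamma(w(\lambda),\lambda)$, where
$$
\Gamma=\nabla_2E+\partial_2\Phi^\top v,\qquad v=(I-\partial_1\Phi^\top)^{-1}\nabla_1E.\tag{2}
$$
Computing $v$ amounts to solving a linear system (LS).

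Grazzi et al. (2023) analysed a method, BSGM, that solves the LL and LS problems from scratch at every UL iteration. They proved that it has the optimal sample complexity $O(\epsilon^{-2})$ when $\Phi(\cdot,\lambda)$ contracts in the Euclidean norm.

*The role of the norm.* Many fixed-point maps contract in other norms. Bellman operators contract in $\ell_\infty$, and maps defining stationary distributions or population equilibria often contract in $\ell_1$. Their Euclidean Lipschitz constants can be of order $\sqrt d$.

The usual analysis bounds the hypergradient error by a multiple of the LL error. This cannot give a dimension-free result in general, because in $\ell_1$ the LL error of every estimator can stay above a constant until the number of samples grows with $d$ (Proposition 11). We show that the hypergradient can nevertheless be estimated at the Euclidean rate.

*Contributions.*

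- *We extend the $O(\epsilon^{-2})$ guarantee of BSGM to every norm* (Theorem 9). The bound is $O(\kappa^9\epsilon^{-2})$, with no factor depending on $d$, $m$ or the norm. The iterations never use the norm.
- *We strengthen the Euclidean result.* Under the assumptions of Grazzi et al. (2023), the same theorem replaces $\kappa^{16}$ by $\kappa^9$. It does not need their condition that the LL starting point be within a fixed distance of $w(\lambda)$ for all $\lambda$.
- *We prove matching lower bounds* (Theorem 13). Cold-start zero-respecting methods, a class containing BSGM, need $\Omega(\kappa^9\epsilon^{-2})$ oracle calls in the stochastic case and $\Omega(\kappa^4\epsilon^{-1}\log\epsilon^{-1})$ in the deterministic case, even in the Euclidean norm.

*Notation.* We write $X=(\mathbb R^d,\|\cdot\|)$, $X^*$ for its dual with norm $\|\cdot\|_*$, and $|\cdot|$ for the Euclidean norm, which is always the norm on $\mathbb R^m$. The vectors $\nabla_1E$ and $v$ belong to $X^*$. Linear maps carry the induced operator norms. We set $\mathbb V[Y]=\mathbb E\|Y-\mathbb EY\|^2$, in the norm appropriate to $Y$. Without loss of generality $q\ge1/2$, so $\kappa\ge2$. The letters $c,C$ denote positive absolute constants. Stationarity is measured by
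$$
G_\alpha(\lambda)=\alpha^{-1}\big(\lambda-P_\Lambda(\lambda-\alpha\nabla f(\lambda))\big),
$$
where $P_\Lambda$ is the Euclidean projection. A point is $\epsilon$-stationary if $\mathbb E|G_\alpha(\lambda)|^2\le\epsilon$.

*Organization.* Sections 2–4 give the method, related work and assumptions. Section 5 treats the hypergradient estimator, Section 6 proves the main theorem, and Section 7 states the lower bounds. The longer proofs are in Appendix A.

## 2. Bilevel Stochastic Gradient Method

Both algorithms below are due to Grazzi et al. (2023). Only the parameters are chosen differently. All samples are independent.

> **Algorithm 1: Stochastic Implicit Differentiation (SID).** Input: $\lambda$, $n$, $(\eta_j)$.
>
> 1. Starting from $w_0=w_0(\lambda)$, for $j=0,\dots,2n-1$ set $w_{j+1}=(1-\eta_j)w_j+\eta_j\hat\Phi(w_j,\lambda,\zeta_j)$.
> 2. Let $\nabla_1\bar E,\nabla_2\bar E$ be averages of $n$ samples of $\nabla_1\hat E,\nabla_2\hat E$ at $(w_{2n},\lambda)$.
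> 3. Starting from $v_0=0$, for $j=0,\dots,2n-1$ set $v_{j+1}=(1-\eta_j)v_j+\eta_j\big(\partial_1\hat\Phi(w_{2n},\lambda,\zeta_j')^\top v_j+\nabla_1\bar E\big)$.
> 4. Let $\partial_2\bar\Phi$ be the average of $n$ samples of $\partial_2\hat\Phi$ at $(w_{2n},\lambda)$. Return $\hat\nabla f(\lambda)=\nabla_2\bar E+\partial_2\bar\Phi^\top v_{2n}$.

> **Algorithm 2: BSGM.** For $s=0,\dots,S-1$, run SID at $\lambda_s$ and set $\lambda_{s+1}=P_\Lambda(\lambda_s-\alpha\hat\nabla f(\lambda_s))$.

A run uses $6nS$ samples, and only $\lambda_s$ passes from one UL iteration to the next.

## 3. Comparison with Related Work

| Algorithm | LL norm | Warm-start | Sample complexity |
|---|---|---|---|
| BSA (Ghadimi and Wang, 2018) | Euclidean | no | $O(\mathrm{poly}(\kappa)\,\epsilon^{-3})$ |
| stocBiO (Ji et al., 2021) | Euclidean | yes | $\tilde O(\kappa^9\epsilon^{-2})$ |
| AmIGO (Arbel and Mairal, 2022) | Euclidean | yes | $O(\kappa^9\epsilon^{-2})$ |
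| SSAID (Zhou et al., 2026) | Euclidean | yes | $O(\kappa^{14}\epsilon^{-2})$ |
| BSGM (Grazzi et al., 2023) | Euclidean | no | $O(\kappa^{16}\epsilon^{-2})$ |
| **BSGM, Theorem 9** | **any** | no | $O(\kappa^9\epsilon^{-2})$ |
| **Lower bound, Theorem 13** | Euclidean | no | $\Omega(\kappa^9\epsilon^{-2})$ |

*Table 1. The first four rows concern strongly convex LL minimization, with condition number $\kappa$.*

The closest work is Grazzi et al. (2023). They also note that $\kappa^9$ is attainable if $\partial_2\Phi$ is bounded everywhere, still in the Euclidean norm and with a uniformly bounded initialization error. For strongly convex lower levels with stochastic Hessian-vector products, Chen et al. (2026) list $O(\kappa^9\epsilon^{-2})$ as the best known upper bound and prove a lower bound of $\Omega(\kappa^4\epsilon^{-2})$ that allows warm-start. Other Euclidean results use different oracles, such as smooth sample derivatives (Khanduri et al., 2021) or gradients only (Pan and Yang, 2026). Lower levels with Bellman structure have been treated by problem-specific arguments, for example by Yang et al. (2024).

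Stochastic fixed-point equations in general norms are studied by Chen et al. (2020), Mou et al. (2022), Bravo and Contreras (2024) and Diakonikolas (2026). Their bounds on the error in norm involve the dimension or a geometric constant of the space. Inserting such a bound into a bilevel analysis typically costs a logarithm of $d$ in $\ell_\infty$ and a power of $d$ in $\ell_1$. To our knowledge, Theorem 9 is the first bilevel guarantee that is uniform over all norms.

Several tools are borrowed. Telescoping a test function along the noiseless dynamics is the classical weak-error argument (Talay and Tubaro, 1990), which also yields fast rates for smooth functionals of measures (Chassagneux et al., 2022). It requires a smooth scalar test function, whereas $\Gamma$ is vector-valued and only Lipschitz. Our main step is to construct suitable test functions from $\Gamma$, using an envelope of Moreau type (see Lasry and Lions, 1986). We take the envelope in the UL variable, while Chen et al. (2020) take one in the fixed-point variable. Weak moments are standard in Banach space probability (Ledoux and Talagrand, 1991), and the two-phase step sizes follow Stich (2019).

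Theorem 13 builds on the chain of Carmon et al. (2020). Hiding the next link of the chain is inspired by Arjevani et al. (2023), and amplification through the lower level also appears in Chen et al. (2026). Proposition 11 uses the birthday argument from uniformity testing (see Paninski, 2008).

## 4. Assumptions and Preliminary Results

Let $\mathcal W\subseteq X$ be closed and convex, possibly equal to $X$. Let $\mathcal W^+$ be the set of points within distance $1/(2\kappa)$ of $\mathcal W$.

**Assumption A.** The maps $\Phi$ and $E$ are differentiable on an open set containing $\mathcal W^+\times\Lambda$. On $\mathcal W^+\times\Lambda$ they satisfy $\|\partial_1\Phi\|\le q$ and $\|\nabla_1E\|_*\le1$. Moreover, $w_0(\lambda)\in\mathcal W$, and $\hat\Phi(\cdot,\lambda,\zeta)$ maps $\mathcal W$ into itself.

**Assumption B.** On $\mathcal W\times\Lambda$, the estimators $\hat\Phi$, $\partial_i\hat\Phi$ and $\nabla_i\hat E$, $i=1,2$, are measurable and unbiased, with
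$$
\mathbb V[\hat\Phi]\le\sigma^2+\beta\|\Phi(w,\lambda)-w\|^2,\qquad \mathbb V[\partial_i\hat\Phi]\le\tau^2,\qquad\mathbb V[\nabla_i\hat E]\le\tau^2 .
$$

**Assumption C.** For $D\in\{\partial_1\Phi,\partial_2\Phi,\nabla_1E,\nabla_2E\}$, consider the inequalities
$$
\|\partial_2\Phi(w,\lambda)\|\le1,\qquad\|D(w,\lambda)-D(w',\lambda')\|\le\|w-w'\|+|\lambda-\lambda'|.\tag{3}
$$
At least one of the following holds.

- **(U)** *Any norm, uniform smoothness.* $\Phi$ and $E$ are $C^1$, (3) holds throughout $\mathcal W^+\times\Lambda$, and $\beta=0$.
- **(P)** *Euclidean norm, smoothness at the solution path.* $\|\cdot\|$ is Euclidean, and (3) holds whenever $w=w(\lambda)$ and either $\lambda'=\lambda$ or $w'=w(\lambda')$.

**Remark 1.**

(i) The unit constants are a normalization. If the bound on $\nabla_1E$ and the bounds in (3) hold with a factor $L\ge1$, the variables $Lw$ and $L^2\lambda$ restore the factor one. With this rescaling, the assumptions of Grazzi et al. (2023, Section 4) imply A, B and C(P) with $\mathcal W=X$.

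(ii) Case (U) covers the following maps, with constants independent of $d$. In both, the coordinates of $r(\lambda)$ and their first two derivatives are bounded by one.

- The soft Bellman operator in $\ell_\infty$, with $\mathcal W$ the ball of radius $\kappa$ and $\zeta(s,a)$ a sampled next state:
$$\hat\Phi_{s,a}=r_{s,a}(\lambda)+q\log\Big(|\mathcal A|^{-1}\sum_{a'\in\mathcal A}e^{w_{\zeta(s,a),a'}}\Big).$$
- The population map $\hat\Phi=(1-q)e_\zeta+q\operatorname{softmax}(Jw+r(\lambda))$ in $\ell_1$, with $|J_{ij}|\le1$ and $\mathcal W$ the simplex.

**Lemma 2 (Smoothness).** *Under Assumptions A and C, $w(\cdot)$ is $\kappa$-Lipschitz, $\nabla f$ is $4\kappa^3$-Lipschitz, and $|\Gamma(w,\lambda)-\nabla f(\lambda)|\le3\kappa^2\|w-w(\lambda)\|$ for $w\in\mathcal W$.*

*Proof.* The Neumann series gives $\|(I-\partial_1\Phi)^{-1}\|\le\kappa$. Hence $\|v\|_*\le\kappa$, and the derivative $(I-\partial_1\Phi)^{-1}\partial_2\Phi$ of $w(\cdot)$ has norm at most $\kappa$.

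Take two points satisfying (3), and let $\delta=\|w-w'\|+|\lambda-\lambda'|$. The two inverses differ by at most $\kappa^2\delta$, so the values of $v$ differ by at most $(\kappa^2+\kappa)\delta$. The values of $\Gamma$ then differ by at most $\delta+\kappa\delta+(\kappa^2+\kappa)\delta=(1+\kappa)^2\delta$. Apply this with $w=w(\lambda)$, first for $\lambda'=\lambda$ and then for $w'=w(\lambda')$, and use $1+\kappa\le3\kappa/2$. ∎

Let $B$ be a number such that
$$
\|w_0(\lambda)-w(\lambda)\|\le B+\kappa|\lambda-\lambda_0|\qquad\text{for all }\lambda\in\Lambda.\tag{4}
$$
For a constant starting point this is no restriction, since Lemma 2 allows $B=\|w_0-w(\lambda_0)\|$. The uniform bound assumed by Grazzi et al. (2023) also implies (4).

## 5. Convergence of SID

Throughout this section Assumptions A–C hold and $\lambda$ is fixed. Write $w^*=w(\lambda)$ and $R=\|w_0(\lambda)-w^*\|$. We use
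$$
\gamma=2\kappa(1+\beta+2\kappa\tau^2),\qquad \eta_j=\frac{2\kappa}{\gamma+(j-n)_+},\qquad n\ge\gamma,\qquad\theta=e^{-2n/\gamma}.\tag{5}
$$
Put $a_j=1-\eta_j/\kappa\in[1/2,1)$ and $\rho_j=\prod_{i=j}^{2n-1}a_i$. Then
$$
\rho_0\le\theta,\qquad\sum_{j<2n}\eta_j^2\rho_{j+1}\le\frac{4\kappa^2}{n}.\tag{6}
$$
The first bound comes from the first $n$ factors. The sum equals $x_{2n}$, where $x_0=0$ and $x_{j+1}=a_jx_j+\eta_j^2$. Since $\eta_{j+1}\ge\eta_j(1-\eta_j/(2\kappa))$, induction gives $x_j\le2\kappa\eta_j$, which proves the second bound.

We measure a hypergradient error $z\in\mathbb R^m$ by its effect on feasible steps:
$$
\operatorname{err}_\lambda(z)=\sup_{u\in\Lambda-\lambda}\big\{|\langle z,u\rangle|-22\kappa^3|u|^2\big\}\le\frac{|z|^2}{88\kappa^3}.\tag{7}
$$
Equality holds when $\Lambda=\mathbb R^m$, so in that case the next theorem bounds the mean squared error.

**Theorem 3 (Error bound for SID).** *There is an absolute constant $C_0$ such that*
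$$
\mathbb E\operatorname{err}_\lambda\big(\hat\nabla f(\lambda)-\nabla f(\lambda)\big)\le C_0\Big(\kappa\theta(1+R^2)+\frac{\kappa^3\sigma^2+\kappa\tau^2}{n}\Big).
$$

The proof is completed in Section 5.3.

### 5.1 Test Functions for the Hypergradient

In this subsection we assume (U). Let $U\subseteq\mathbb R^m$ be closed and convex with $0\in U$. We call a $C^1$ function $h:\mathcal W\times U\to\mathbb R$ *regular* if $\|\nabla_1h\|_*\le2$ and, with $\delta=\|w-w'\|+\kappa|u-u'|$,
$$
\|\nabla_1h(w,u)-\nabla_1h(w',u')\|_*\le7\kappa\delta,\qquad|\nabla_2h(w,u)-\nabla_2h(w',u')|\le7\kappa^2\delta .
$$
Each of the two terms of $\Gamma(w,\lambda)$ is the partial gradient of a regular function. For the first term, take $h_1(w,u)=E(w,\lambda+u)$ on $U_1=\Lambda-\lambda$. For the second, we shift the LL equation so that $w$ becomes its exact solution at $\lambda$.

**Lemma 4.** *Let $U_2=\{u\in\Lambda-\lambda:|u|\le1/(2\kappa^2)\}$. For $(w,u)\in\mathcal W\times U_2$, the equation*
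$$
y=w+\Phi(y,\lambda+u)-\Phi(w,\lambda)\tag{8}
$$
*has a unique solution $y(w,u)\in\mathcal W^+$. The function $h_2(w,u)=E(y(w,u),\lambda)$ is regular, and $\nabla_2h_2(w,0)=\partial_2\Phi(w,\lambda)^\top v(w,\lambda)$.*

The proof is in Appendix A.1. The next lemma converts the error in such a gradient into a scalar function with a quadratic upper expansion.

**Lemma 5.** *Let $h$ be regular and let $z(w)=\nabla_2h(w,0)-\nabla_2h(w^*,0)$. There is a continuous $\psi:\mathcal W\to[0,\infty)$ with the following properties.*

*(i) $\sup_{u\in U}\{\langle z(w),u\rangle-\frac{21}2\kappa^3|u|^2\}\le\psi(w)\le\frac72\kappa\|w-w^*\|^2$.*

*(ii) For each $w\in\mathcal W$ there is $\ell\in X^*$ with $\|\ell\|_*\le4$ such that*
$$\psi(w')\le\psi(w)+\langle\ell,w'-w\rangle+\tfrac{21}2\kappa\|w'-w\|^2\qquad\text{for all }w'\in\mathcal W.$$

*Proof.* Define
$$
p(w,u)=h(w,u)-h(w,0)-\langle\nabla_2h(w^*,0),u\rangle-7\kappa^3|u|^2,\qquad\psi(w)=\max_{u\in U}p(w,u).
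$$
The function $h(w,\cdot)$ is $7\kappa^3$-smooth, so $p(w,\cdot)$ is $7\kappa^3$-strongly concave and has a unique maximizer $u_w$. Since $p(w,0)=0$ and $\|\nabla_1p\|_*\le4$, the function $\psi$ is nonnegative and $4$-Lipschitz. Smoothness also gives
$$
\langle z(w),u\rangle-\tfrac{21}2\kappa^3|u|^2\le p(w,u)\le\langle z(w),u\rangle-\tfrac72\kappa^3|u|^2\le\frac{|z(w)|^2}{14\kappa^3}.
$$
Together with $|z(w)|\le7\kappa^2\|w-w^*\|$, this proves (i).

For (ii), let $\ell=\nabla_1p(w,u_w)$. The map $\nabla_1p$ is $14\kappa$-Lipschitz in $w$ and $7\kappa^2$-Lipschitz in $u$. Writing $e=w'-w$ and $t=|u-u_w|$, we get
$$
\begin{aligned}
p(w',u)&\le p(w,u)+\langle\nabla_1p(w,u),e\rangle+7\kappa\|e\|^2\\
&\le\psi(w)-\tfrac72\kappa^3t^2+\langle\ell,e\rangle+7\kappa^2t\|e\|+7\kappa\|e\|^2 .
\end{aligned}
$$
The two terms containing $t$ sum to at most $\frac72\kappa\|e\|^2$. Maximizing over $u$ proves (ii). ∎

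### 5.2 Convergence of the Solvers

**Lemma 6 (Lower level).** *Under (U), every $\psi$ from Lemma 5 satisfies*
$$\mathbb E\psi(w_{2n})\le\tfrac72\kappa\theta R^2+58\kappa^3\sigma^2/n.$$
*Under (P), $\mathbb E\|w_{2n}-w^*\|^2\le\theta R^2+4\kappa^2\sigma^2/n$.*

*Proof.* Assume (U). The map $\Phi_j(w)=(1-\eta_j)w+\eta_j\Phi(w,\lambda)$ preserves $\mathcal W$ and fixes $w^*$. Its Jacobian has norm at most $a_j$ and is $\eta_j$-Lipschitz. Let $\mathcal F_j=\Phi_{2n-1}\circ\dots\circ\Phi_j$, with $\mathcal F_{2n}$ the identity. Then $\|\partial\mathcal F_j\|\le\rho_j$. Moreover, $\partial\mathcal F_j$ is $2\kappa\rho_j$-Lipschitz. Indeed, by backward induction and the chain rule, its Lipschitz constant is at most
$$
2\kappa\rho_{j+1}a_j^2+\rho_{j+1}\eta_j=2\kappa\rho_j-\rho_{j+1}\eta_j(2a_j-1)\le2\kappa\rho_j .
$$

Condition on $w_j$ and write $w_{j+1}=x+\eta_je$ with $x=\Phi_j(w_j)$. Both $x$ and $w_{j+1}$ lie in $\mathcal W$, and $e$ is centred with $\mathbb E\|e\|^2\le\sigma^2$. The increment $\mathcal F_{j+1}(w_{j+1})-\mathcal F_{j+1}(x)$ has norm at most $\rho_{j+1}\eta_j\|e\|$. It differs from $\eta_j\partial\mathcal F_{j+1}(x)e$ by at most $\kappa\rho_{j+1}\eta_j^2\|e\|^2$. Lemma 5(ii), applied at $\mathcal F_{j+1}(x)=\mathcal F_j(w_j)$, therefore gives
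$$
\psi(\mathcal F_{j+1}(w_{j+1}))\le\psi(\mathcal F_j(w_j))+\eta_j\langle\ell,\partial\mathcal F_{j+1}(x)e\rangle+\big(4+\tfrac{21}2\big)\kappa\rho_{j+1}\eta_j^2\|e\|^2 .
$$
The middle term has conditional mean zero. Taking expectations, summing over $j$ and using (6), we obtain
$$\mathbb E\psi(w_{2n})\le\psi(\mathcal F_0(w_0))+58\kappa^3\sigma^2/n.$$
Lemma 5(i) and $\|\mathcal F_0(w_0)-w^*\|\le\rho_0R$ finish this case.

Under (P), expanding the Euclidean square gives
$$
\mathbb E\big[\|w_{j+1}-w^*\|^2\mid w_j\big]\le(1-\eta_j+\eta_jq^2)\|w_j-w^*\|^2-\eta_j(1-\eta_j-\eta_j\beta)\|\Phi(w_j,\lambda)-w_j\|^2+\eta_j^2\sigma^2 .
$$
The first coefficient is at most $a_j$, and $\eta_j(1+\beta)\le1$. The claim follows from (6). ∎

The LS iterates need not be accurate in $\|\cdot\|_*$ either. They enter the estimator only through linear maps into $\mathbb R^m$, so it suffices to control those images.

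**Lemma 7 (Linear system).** *Let $b=\|\partial_2\Phi(w_{2n},\lambda)\|$. Then*
$$
\mathbb E\big[|\hat\nabla f(\lambda)-\Gamma(w_{2n},\lambda)|^2\mid w_{2n}\big]\le C(1+b^2)\big(\kappa^2\theta+\kappa^4\tau^2/n\big).
$$

*Proof.* Condition on $w_{2n}$, and evaluate $v$ and all derivatives at $(w_{2n},\lambda)$. For a random $V\in X^*$, define the seminorm
$$
[V]=\sup\big\{(\mathbb E|\Pi V|^2)^{1/2}:\ \Pi:X^*\to\mathbb R^m\text{ linear and deterministic},\ \|\Pi\|\le1\big\}.
$$
If a random linear map $N:X^*\to\mathbb R^m$ is independent of $V$, conditioning on $N$ gives
$$\mathbb E|NV|^2\le\mathbb E\|N\|^2\,[V]^2.\tag{9}$$

Let $A=\partial_1\Phi$ and $\bar v=(I-A^\top)^{-1}\nabla_1\bar E$. Variances of independent vectors add in $\mathbb R^m$, so $[\bar v-v]^2\le\kappa^2\tau^2/n$. Since $\mathbb E\bar v=v$ and $n\ge\tau^2$, we also have $[\bar v]^2\le2\kappa^2$. The differences $d_j=v_j-\bar v$ satisfy
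$$
d_{j+1}=\big((1-\eta_j)I+\eta_jA^\top\big)d_j+\eta_jN_j^\top v_j,\qquad N_j=\partial_1\hat\Phi(w_{2n},\lambda,\zeta_j')-A .
$$
The map $N_j$ is centred and independent of $(d_j,v_j)$. After applying any $\Pi$, the two summands are thus orthogonal in $L^2$. By (9),
$$
[d_{j+1}]^2\le a_j^2[d_j]^2+\eta_j^2\tau^2\big(2[d_j]^2+4\kappa^2\big)\le a_j[d_j]^2+4\kappa^2\tau^2\eta_j^2 ,
$$
where the last step uses $\eta_j(1+2\kappa\tau^2)\le1$. By (6), $[d_{2n}]^2\le2\kappa^2\theta+16\kappa^4\tau^2/n$. Since $n\ge4\kappa^2\tau^2$, it follows that $[v_{2n}]^2\le16\kappa^2$. Finally,
$$
\hat\nabla f-\Gamma=(\nabla_2\bar E-\nabla_2E)+(\partial_2\bar\Phi-\partial_2\Phi)^\top v_{2n}+\partial_2\Phi^\top d_{2n}+\partial_2\Phi^\top(\bar v-v).
$$
Given $v_{2n}$, the second term is an average of $n$ independent centred vectors in $\mathbb R^m$, and (9) applies to each of them. The four terms therefore have second moments at most $\tau^2/n$, $16\kappa^2\tau^2/n$, $b^2[d_{2n}]^2$ and $b^2\kappa^2\tau^2/n$. ∎

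### 5.3 Proof of Theorem 3

Write $\hat\nabla f(\lambda)-\nabla f(\lambda)=z_1+z_2+z_3$. Here $z_3=\hat\nabla f(\lambda)-\Gamma(w_{2n},\lambda)$, while $z_1$ and $z_2$ are the changes in $\nabla_2E$ and in $\partial_2\Phi^\top v$ from $w^*$ to $w_{2n}$.

Assume (U), and let $\psi_i^\pm$ be given by Lemma 5 for $\pm h_i$. We claim that for $i=1,2$ and all $u\in\Lambda-\lambda$,
$$
|\langle z_i,u\rangle|-\tfrac{21}2\kappa^3|u|^2\le\psi_i^+(w_{2n})+\psi_i^-(w_{2n}).
$$
For $u\in U_i$ this is Lemma 5(i). Otherwise $i=2$ and $|u|>1/(2\kappa^2)$, and the left side is negative because $|z_2|\le2\kappa$. Since $|\langle z_3,u\rangle|-\kappa^3|u|^2\le|z_3|^2/(4\kappa^3)$, we get
$$
\operatorname{err}_\lambda(z_1+z_2+z_3)\le\sum_{i=1}^2(\psi_i^++\psi_i^-)(w_{2n})+\frac{|z_3|^2}{4\kappa^3}.
$$
Lemmas 6 and 7, with $b\le1$, give the result.

Assume (P). Then $b\le1+\|w_{2n}-w^*\|$, and (5) gives $\kappa^2\theta+\kappa^4\tau^2/n\le2\kappa^2$. By Lemmas 2 and 7,
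$$
\mathbb E|z_1+z_2+z_3|^2\le C\big(\kappa^4\,\mathbb E\|w_{2n}-w^*\|^2+\kappa^2\theta+\kappa^4\tau^2/n\big).
$$
Lemma 6 and (7) conclude the proof. ∎

## 6. Convergence of BSGM

### 6.1 Projected Inexact Gradient Method

The UL analysis needs only the error measure (7).

**Lemma 8.** *Let $\alpha=1/(96\kappa^3)$, $u_s=\lambda_{s+1}-\lambda_s$ and $e_s=\operatorname{err}_{\lambda_s}(\hat\nabla f(\lambda_s)-\nabla f(\lambda_s))$. Under Assumptions A and C,*
$$
\frac\alpha4|G_\alpha(\lambda_s)|^2+24\kappa^3|u_s|^2\le f(\lambda_s)-f(\lambda_{s+1})+2e_s .
$$

*Proof.* Write $g=\nabla f(\lambda_s)$, $\hat g=\hat\nabla f(\lambda_s)$, $u=u_s$ and $\bar u=-\alpha G_\alpha(\lambda_s)\in\Lambda-\lambda_s$. The vector $u$ minimizes $\langle\hat g,\cdot\rangle+48\kappa^3|\cdot|^2$ over $\Lambda-\lambda_s$. The projection inequality gives $\langle g,\bar u\rangle\le-96\kappa^3|\bar u|^2$. By Lemma 2 and two uses of (7),
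$$
\begin{aligned}
f(\lambda_{s+1})-f(\lambda_s)&\le\langle g,u\rangle+2\kappa^3|u|^2\le\langle\hat g,u\rangle+24\kappa^3|u|^2+e_s\\
&\le\langle\hat g,\bar u\rangle+48\kappa^3|\bar u|^2-24\kappa^3|u|^2+e_s\\
&\le\langle g,\bar u\rangle+70\kappa^3|\bar u|^2-24\kappa^3|u|^2+2e_s\\
&\le-24\kappa^3\big(|\bar u|^2+|u|^2\big)+2e_s .
\end{aligned}
$$
Since $24\kappa^3|\bar u|^2=\frac\alpha4|G_\alpha(\lambda_s)|^2$, the claim follows. ∎

### 6.2 Bilevel Convergence Rates and Sample Complexity

**Theorem 9 (Stochastic BSGM in any norm).** *There is an absolute constant $C$ with the following property. Suppose that Assumptions A–C and (4) hold, that $f(\lambda_0)-\inf_\Lambda f\le\Delta$, and that $0<\epsilon\le\min\{1,\kappa^3\Delta\}$. Run BSGM with $\alpha=1/(96\kappa^3)$, the step sizes (5), and*
$$
S=\Big\lceil\frac{C\kappa^3\Delta}{\epsilon}\Big\rceil,\qquad n=\Big\lceil C\,\frac{\kappa^6\sigma^2+\kappa^4\tau^2}{\epsilon}+\gamma\log\frac{C\kappa^2(1+B)S}{\sqrt\epsilon}\Big\rceil .
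$$
*Then $\frac1S\sum_{s<S}\mathbb E|G_\alpha(\lambda_s)|^2\le\epsilon$, so a uniformly chosen iterate is $\epsilon$-stationary. The number of samples is at most an absolute constant times*
$$
\frac{\Delta(\kappa^9\sigma^2+\kappa^7\tau^2)}{\epsilon^2}+\frac{\Delta\kappa^4(1+\beta+\kappa\tau^2)}{\epsilon}\log\frac{\kappa(1+B)(1+\Delta)}{\epsilon}.\tag{10}
$$

*Proof.* Let $Z_s=\sum_{j<s}\mathbb E|u_j|^2$. By (4) and the Cauchy–Schwarz inequality,
$$\mathbb E\|w_0(\lambda_s)-w(\lambda_s)\|^2\le2B^2+2\kappa^2SZ_s.$$
For $C$ large we have $n\ge\gamma$. Theorem 3, applied conditionally on $\lambda_s$, then gives
$$
\mathbb Ee_s\le C_0\nu+2C_0\kappa^3\theta SZ_s,\qquad\nu:=\kappa\theta(1+2B^2)+\frac{\kappa^3\sigma^2+\kappa\tau^2}{n}.
$$
Lemma 8 implies $24\kappa^3Z_{s+1}\le\Delta+2\sum_{j\le s}\mathbb Ee_j$, so every $Z_s$ is finite by induction. Summing Lemma 8 over all iterations gives
$$
\frac\alpha4\sum_{s<S}\mathbb E|G_\alpha(\lambda_s)|^2+24\kappa^3Z_S\le\Delta+2C_0S\nu+4C_0\kappa^3\theta S^2Z_S .
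$$
Our choice of $n$ ensures $\theta\le\epsilon/(C\kappa^2(1+B)S)^2$. For $C$ large we thus have $C_0\theta S^2\le6$, and the last term is absorbed by the left side. Therefore
$$
\frac1S\sum_{s<S}\mathbb E|G_\alpha(\lambda_s)|^2\le384\kappa^3\Big(\frac\Delta S+2C_0\nu\Big),
$$
which is at most $\epsilon$ for $C$ large. Substituting $S$ and $n$ into $6nS$ gives (10). ∎

The initialization error $B$ enters (10) only through the logarithm. Setting the noise to zero gives the deterministic rate.

**Corollary 10 (Deterministic BSGM).** *If $\sigma=\tau=\beta=0$ in Theorem 9, BSGM uses $O\big(\Delta\kappa^4\epsilon^{-1}\log(\kappa(1+B)(1+\Delta)/\epsilon)\big)$ evaluations.*

## 7. Lower Bounds

The first result makes two points about general norms. Theorem 9 cannot be obtained by solving the LL problem accurately. Also, the uniform smoothness in (U) cannot be weakened to the smoothness required in (P).

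**Proposition 11.** *For every even $d$ there is a family of problems on $X=\ell_1^d$, differing only in the law of $\zeta$, with $\Phi$ constant. They satisfy Assumptions A and B with $q=1/2$, $\sigma=2$, $\tau=\beta=0$, and the inequalities required in (P). For any procedure using at most $\sqrt d/2$ samples:*

*(i) its estimate $\hat w$ has $\mathbb E\|\hat w-w(\lambda)\|_1\ge3/8$ on some member of the family;*

*(ii) its output $\hat\lambda$ has $\mathbb E|G_\alpha(\hat\lambda)|^2\ge c$ for all $\alpha\in(0,1]$ on some member.*

The proof is in Appendix A.2. We next formalize the absence of warm-start.

**Definition 12 (Cold-start zero-respecting method).** Let $\Lambda=\mathbb R^m$. The method works in rounds, with $\lambda$ fixed during each round. A call at $(w,v)$ returns $\hat\Phi$, $\partial_1\hat\Phi^\top v$, $\partial_2\hat\Phi^\top v$, $\nabla_1\hat E$ and $\nabla_2\hat E$ at $(w,\lambda)$, for fresh or reused samples. All choices may be adaptive and random, subject to three rules.

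1. A coordinate of $w$ may be nonzero only if it was nonzero in a value of $\hat\Phi$ returned *in the current round*.
2. A coordinate of $v$ may be nonzero only if it was nonzero in some previously returned vector of $\mathbb R^d$.
3. A coordinate of $\lambda$, or of the output, may be nonzero only if it was nonzero in some previously returned vector of $\mathbb R^m$.

With zero initialization, this class contains BSGM and reverse-mode iterative differentiation. It allows arbitrary step sizes, batch sizes, UL momentum and Anderson acceleration, as well as warm-start of the linear system.

**Theorem 13 (Cold-start lower bounds).** *Let $\kappa\ge4$, $\Delta,B>0$ and $\sigma\ge0$. For every sufficiently small $\epsilon$ there is a Euclidean problem satisfying A, B and C(U), with $\mathcal W=X$, $\Lambda=\mathbb R^m$, $\tau=0$, $f(0)-\inf f\le\Delta$ and $\|w(0)\|\le B$, on which the following holds. Every cold-start zero-respecting method outputs a point with $|\nabla f|^2>\epsilon$ unless its number of calls is at least*
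$$
c\,\Delta\kappa^9\sigma^2\epsilon^{-2}\quad\text{if }\sigma>0,\qquad\qquad c\,\Delta\kappa^4\epsilon^{-1}\log\epsilon^{-1}\quad\text{if }\sigma=0 .
$$

The proof is in Appendix A.3. For $\tau=\beta=0$ and small $\epsilon$, these bounds match Theorem 9 and Corollary 10 up to absolute constants.

## 8. Conclusions

For uniformly smooth problems, BSGM has the same sample complexity bound in every norm, because estimating the hypergradient does not require estimating the LL solution. The factor $\kappa^9$ and the deterministic logarithm are both tight within the class of Definition 12. Our lower bounds do not cover methods outside that class, including those that warm-start the LL solver. We also have not shown that the term $\kappa^7\tau^2$ in (10) is necessary.

## Appendix A. Main Proofs

In A.2 and A.3, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.

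### A.1 Proof of Lemma 4

As a function of $y$, the right side of (8) is $q$-Lipschitz on $\mathcal W^+$. It preserves the ball of radius $\kappa|u|\le1/(2\kappa)$ around $w$, because $q\kappa+1=\kappa$. So the solution exists, is unique, and satisfies $\|y-w\|\le\kappa|u|$. Subtracting two instances of (8) shows that $y$ is Lipschitz in $(w,u)$. It therefore agrees locally with the $C^1$ solution given by the implicit function theorem.

Put $A=\partial_1\Phi(w,\lambda)$, $A'=\partial_1\Phi(y,\lambda+u)$ and $Y=(I-A')^{-1}$. Then
$$
\partial_1y=I+Y(A'-A),\qquad\partial_2y=Y\,\partial_2\Phi(y,\lambda+u).
$$
We have $\|Y\|\le\kappa$ and $\|A'-A\|\le(\kappa+1)|u|\le1/\kappa$. Hence $\|\partial_1y\|\le2$ and $\|\partial_2y\|\le\kappa$.

Now compare two points of $\mathcal W\times U_2$, with $\delta=\|w-w'\|+\kappa|u-u'|$. The changes in $y$ and in $u$ have norms summing to at most $2\delta$. So each of $A'$, $\partial_2\Phi(y,\lambda+u)$ and $\nabla_1E(y,\lambda)$ changes by at most $2\delta$. Also, $A$ changes by at most $\delta$, and $Y$ by at most $2\kappa^2\delta$. It follows that

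- $\partial_1y$ changes by at most $2\kappa^2\delta/\kappa+3\kappa\delta=5\kappa\delta$;
- $\partial_2y$ changes by at most $2\kappa^2\delta+2\kappa\delta\le3\kappa^2\delta$.

Since $\nabla_ih_2=\partial_iy^\top\nabla_1E(y,\lambda)$, we get $\|\nabla_1h_2\|_*\le2$. The change in $\nabla_1h_2$ is at most $5\kappa\delta+4\delta\le7\kappa\delta$, and the change in $\nabla_2h_2$ is at most $3\kappa^2\delta+2\kappa\delta\le7\kappa^2\delta$. Finally, $y(w,0)=w$ gives the formula for $\nabla_2h_2(w,0)$. ∎

### A.2 Proof of Proposition 11

Let $\mathcal W=X$, $\Lambda=[-1,1]$ and $\hat\Phi=e_\zeta$, so that $w(\lambda)$ is the law of $\zeta$. This law is either $\mu_0$, uniform on $\{1,\dots,d\}$, or $\mu_I$, uniform on a subset $I$ of size $d/2$. Note that $\|\mu_0-\mu_I\|_1=1$.

Draw $I$ uniformly at random. Under either alternative, $N\le\sqrt d/2$ samples contain a repetition with probability at most $N^2/d\le1/4$. Given no repetition, the sample is a uniformly random tuple of distinct elements in both cases. The two runs can thus be coupled to give the same output with probability at least $3/4$. The triangle inequality proves (i).

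For (ii), define
$$
\nu(w)=\sum_i\sqrt{(w_i-1/d)^2+(10d)^{-2}},\qquad g(w)=1-2\chi\big(\nu(w)+\tfrac15\big),\qquad E=\tfrac{c_0}2(\lambda-g(w))^2 .
$$
The function $\nu$ is smooth and $1$-Lipschitz in $\ell_1$, and $0\le\nu(w)-\|w-\mu_0\|_1\le1/10$. Hence $g=-1$ within distance $1/5$ of $\mu_0$, and $g=1$ within distance $1/5$ of each $\mu_I$.

The partial gradients of $E$ are bounded by $Cc_0$ and do not depend on $w$ inside these balls. Assumption A and the inequalities in (P) therefore hold for a small absolute $c_0$. Under the two alternatives, $G_\alpha(\lambda)=c_0(\lambda\pm1)$. Since $(\lambda+1)^2+(\lambda-1)^2\ge2$, the coupling proves (ii). ∎

### A.3 Proof of Theorem 13

We need a hard function whose next link can be switched off by a bounded correction. Its gradient must also be small enough to fit inside a contraction.

**Lemma 14.** *There is an absolute constant $C_1$ with the following property. For all integers $T\ge K\ge1$, there are smooth $P,Q:\mathbb R^m\to\mathbb R$ and coordinate subspaces $\{0\}=V_0\subset\dots\subset V_{KT}=\mathbb R^m$ such that:*

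*(a) $P(0)=0$, $|P|\le C_1KT$ and $|\nabla P|\le C_1\sqrt T$, while $\|\nabla^2P\|$, $|Q|$, $|\nabla Q|$ and $\|\nabla^2Q\|$ are at most $C_1$;*

*(b) $|\nabla P|\ge1/C_1$ on $V_{KT-1}$;*

*(c) if $y\in V_j$ and $j<KT$, then $\nabla(P-Q)(y)\in V_j$ and $\nabla Q(y)\in V_{j+1}$.*

*Proof.* For $x\in\mathbb R^N$, with the convention $x_0=1$, let
$$
F_N(x)=\sum_{i=1}^N\big[\Psi(-x_{i-1})\Upsilon(-x_i)-\Psi(x_{i-1})\Upsilon(x_i)\big].
$$
Here $\Psi(a)=\exp(1-(2a-1)^{-2})$ for $a>1/2$, $\Psi(a)=0$ otherwise, and $\Upsilon(a)=\sqrt e\int_{-\infty}^ae^{-t^2/2}dt$. These two functions and their first two derivatives are bounded, so $|F_N|\le CN$, $|\nabla F_N|\le C\sqrt N$ and $\|\nabla^2F_N\|\le C$. By Carmon et al. (2020, Lemma 2),
$$
\min_i|x_i|<1\quad\Longrightarrow\quad\max_i|\partial_iF_N(x)|\ge1.\tag{11}
$$

Write $x_{\ge i}=(x_i,\dots,x_N)$. For a constant $0<r\le1/8$ chosen below, let
$$
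H_i(x)=-\sqrt e\,\chi(|x_{\ge i}|^2/r^2)\,x_i\,\Psi(|x_{i-1}|).
$$
The support of $H_i$ lies in $\{|x_{i-1}|\ge1/2,\ |x_{\ge i}|\le r\}$, and these sets are pairwise disjoint. We have $|H_i|\le5r$, and the gradient and Hessian of $H_i$ are bounded in terms of $r$ alone. Direct differentiation shows that
$$
x_{\ge i}=0\quad\Longrightarrow\quad\partial_iF_N(x)=\partial_iH_i(x)=-\sqrt e\,\Psi(|x_{i-1}|),\qquad\partial_iH_l(x)=0\ \ (l\ne i).\tag{12}
$$

For $s\in\mathbb R^K$ (with $s_0=1$) and $x\in\mathbb R^{2T}$, define
$$
\omega_k(s)=\chi(16|s_{\ge k}|^2)\big(1-\chi(4s_{k-1}^2)\big),\qquad\pi(x)=1-\chi\Big(\frac1{2T}\sum_{i=1}^{2T}\big(1-\chi(x_i^2)\big)\Big).
$$
The $\omega_k$ have disjoint supports and bounded first and second derivatives. They are even in every coordinate, and $\omega_k=1$ on the support of $H_k$. We have $\pi(x)=1$ if all $|x_i|\ge1$, and $\pi$ vanishes near every $x$ with fewer than $T$ nonzero entries. Moreover, $|\partial_i\pi|\le C/T$ and $\|\nabla^2\pi\|\le C/T$.

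Let $y=(t,x^1,\dots,x^K)\in\mathbb R^K\times(\mathbb R^{2T})^K$ and $s=t/T$. For a constant $a>0$, set
$$
\begin{aligned}
P(y)&=T\Big[F_K(s)-\sum_k\big(1-\pi(x^k)\big)H_k(s)\Big]+a\sum_k\omega_k(s)F_{2T}(x^k)-P_0,\\
Q(y)&=a\sum_k\omega_k(s)\sum_{i=1}^{2T}H_i(x^k),
\end{aligned}
$$
where $P_0$ makes $P(0)=0$. For $1\le k\le K$ and $0\le i<T$, let
$$
V_{(k-1)T+i}=\{y:\ t_{\ge k}=0,\ \ x^k_{\ge i+1}=0,\ \ x^l=0\text{ for }l>k\}.
$$

(a) Near any point, at most one term in each sum over $k$, and in each sum of the $H_i$, is nonzero. Each derivative in $t$ contributes a factor $1/T$. The bounds follow from the estimates above, the product rule and $K\le T$.

(b) On $V_{KT-1}$ we have $t_K=0$. Suppose first that, for some $k$, $s$ lies in the support of $H_k$ and $\min_i|x_i^k|<1$. Then
$$\nabla_{x^k}P=TH_k(s)\nabla\pi(x^k)+a\nabla F_{2T}(x^k),$$
and by (11) some entry has modulus at least $a-Cr$. Otherwise, every term $(1-\pi(x^k))H_k(s)$ has zero gradient in $t$, and (11) gives $|\nabla_tP|\ge1-Ca$. These two constants $C$ depend on neither $a$ nor $r$. Choose $a$ with $Ca\le1/2$, and then $r$ with $Cr\le a/2$.

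(c) Let $y\in V_{(k-1)T+i}$. Then $\pi$ vanishes near $x^l$ for $l\ge k$, and $\omega_l(s)=0$ for $l>k$. So $P$ and $Q$ have zero gradient in $x^l$ for $l>k$. For $l\ge k$, (12) and the evenness of the $\omega$'s give $\partial_{t_l}P=\partial_{t_l}Q=0$. For $l\ge i+1$, (12) gives
$$
\partial_{x^k_l}P=\partial_{x^k_l}Q=-a\sqrt e\,\omega_k(s)\,\Psi(|x^k_{l-1}|),
$$
which vanishes when $l\ge i+2$. This proves (c). ∎

*The instance.* Let $k_0=\kappa/2$ and $p=1-1/k_0\ge1/2$. For a small absolute $c_1\le1/C_1$, set
$$
\delta=\frac{2C_1\sqrt\epsilon}{c_1k_0^2},\qquad K=\lceil\kappa\Delta\rceil,\qquad T=\Big\lfloor\frac{\Delta}{K\kappa\delta^2}\Big\rfloor .
$$
Then $\delta\sqrt T\le1/\kappa$. For small $\epsilon$ we also have $T\ge K$ and $KT\ge c\Delta\kappa^3/\epsilon$. With $w=(y,b,z)\in\mathbb R^m\times\mathbb R^M\times\mathbb R$, define $\hat E=z$ and
$$
\begin{aligned}
\hat\Phi(w,\lambda,\zeta)&=\big(py+\lambda,\ \hat\Xi(b,\zeta),\ pz+\varphi(y,b)\big),\\
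\varphi(y,b)&=c_1\delta^2\Big[(P-Q)(y/\delta)+\chi\big(|b-b^*|^2/\delta^2\big)Q(y/\delta)\Big].
\end{aligned}
$$
Here $b^*$ is the fixed point of the $p$-contraction $\mathbb E\hat\Xi$, and $\hat\Xi$ is chosen as follows.

- If $\sigma>0$, let $M=\lfloor k_0^2\sigma^2/(2\delta^2)\rfloor$ and $\hat\Xi=pb+\sigma e_\zeta$, with $\zeta$ uniform on $\{1,\dots,M\}$. Then $b_i^*=k_0\sigma/M$. For small $\epsilon$, we have $M\ge c\kappa^6\sigma^2/\epsilon$ and $|b^*|\le2\delta\le B$.
- If $\sigma=0$, let $\hat\Xi=(B\sqrt{1-p^2},\,pb_1,\dots,pb_{M-1})$. Then $b_i^*=B\sqrt{1-p^2}\,p^{i-1}$ and $|b^*|\le B$. Take the largest $M$ with $b_M^*\ge\delta$. Since $\log(1/p)\le4/\kappa$, we have $M\ge c\kappa\log\epsilon^{-1}$ for small $\epsilon$.

In both cases,
$$
|b-b^*|\ge\delta\quad\text{whenever }b\text{ has at most }M/2\text{ nonzero entries.}\tag{13}
$$

*The assumptions.* By Lemma 14(a), for $c_1$ small we have $\|\nabla^2\varphi\|\le1$ and $|\nabla\varphi|\le\delta\sqrt T\le1/\kappa$. Thus $\|\partial_1\Phi\|\le p+1/\kappa=q$, and (3) holds. Also $\mathbb V[\hat\Phi]\le\sigma^2$, all derivatives are noiseless, and $w(0)=(0,b^*,0)$. Solving the LL problem gives
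$$
f(\lambda)=c_1k_0\delta^2P(k_0\lambda/\delta).
$$
Hence $f(0)-\inf f\le\kappa\delta^2KT\le\Delta$. By Lemma 14(b), $|\nabla f|\ge2\sqrt\epsilon$ on $V_{KT-1}$.

*Progress per round.* Say that the method is at level $j$ if all returned vectors of $\mathbb R^m$, and the $y$-blocks of all returned vectors of $\mathbb R^d$, lie in $V_j$. It starts at level $0$.

Consider a round that starts at level $j<KT$. Rule 3 gives $\lambda\in V_j$. The $y$-block of $\hat\Phi$ is $py+\lambda$, so by rule 1 every query in the round has $y\in V_j$. The $y$-block of $\partial_1\hat\Phi^\top v$ is $pv_y+v_z\nabla_y\varphi(y,b)$. Also $\partial_2\hat\Phi^\top v=v_y$, and $\nabla\hat E$ has only a $z$-component. By rule 2 and Lemma 14(c), the method is at level $j+1$ after the round. It remains at level $j$ if every query has $|b-b^*|\ge\delta$.

After $i$ calls in a round, rule 1 leaves at most $i$ coordinates of $b$ available. By (13), a round with at most $M/2$ calls cannot raise the level. With fewer than $KTM/2$ calls in total, the output therefore lies in $V_{KT-1}$, where $|\nabla f|^2>\epsilon$. The lower bounds on $KT$ and $M$ give the two claims. ∎
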